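# SLED: Minimax-Optimal LLM Routing with Service Level Guarantees from Self-Labeled Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A router for large language models (LLMs) should spend as little as possible while satisfying the fraction of requests promised in a service level agreement (SLA). For $M$ models and $T$ requests, the MESS+ router of Woisetschläger et al. has cost gap $O(M/T^{1/4}+MF_{\min})$ and SLA violation $O(1/\sqrt T)$, where $F_{\min}$ is the smallest loss of its satisfaction predictor. We determine the best gap possible under the same assumptions. Our router, SLED, has no SLA violation and cost gap $O(M\sqrt{\log T/T}+M\sqrt{F_{\min}\,\varepsilon})$. Here $\varepsilon\le F_{\min}$ is the part of the loss that is not label entropy. SLED trains many predictors on labels that they sample for themselves, and uses real feedback to choose among them. Both terms of the gap are optimal, including the logarithm. The number of predictors is a polynomial in $T$ of high degree, and we show that so much computation is necessary. A variant with one predictor attains the rate $(M^2/T)^{1/3}$, which is optimal when the outcomes of different models may be arbitrarily dependent.

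## 1 Introduction

An inference provider with several LLMs must decide which of them answers each request. Small models are cheap, large ones are more reliable, and the provider has usually promised a minimum satisfaction rate. MESS+ [1] handles this trade-off with a virtual queue and a satisfaction predictor trained by stochastic gradient descent (SGD). Its analysis applies to nonconvex predictors of any size, provided that the population loss is smooth and satisfies the Polyak–Łojasiewicz (PL) condition. For a parameter $V>0$, Theorem 2 and Corollary 1 of [1] give

$$
\text{cost gap}=O\Big(\frac{M}{T^{1/4}}+\frac1V+MF_{\min}\Big),\qquad \text{violation}=O\Big(\frac VT+\frac1{\sqrt T}\Big).\tag{1}
$$

This leaves three problems.

**The guarantee charges the router for noise.** The loss $F_{\min}$ includes the entropy of user feedback. If all satisfaction probabilities lie in $[0.1,0.9]$, then $F_{\min}\ge0.32$, and (1) says little even about an exact predictor.

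**Learning is slow and compliance is approximate.** The gap decreases only as $T^{-1/4}$. The SLA is met up to an error term, and only in expectation.

**Faster methods need a stronger learning assumption.** Constrained contextual bandit algorithms reach the rate $T^{-1/2}$ using a regression oracle that is accurate on the data they choose to collect. The PL condition concerns a single distribution of fully labeled requests and does not supply such an oracle.

We therefore ask:

> *How close to the optimal cost can an SLA-compliant router get, if all we know about its predictor is that SGD can train it?*

**Contributions.** We introduce **SLED** (**S**elf-**L**abeled **E**nsemble **D**ispatch). With high probability, it meets the SLA at every time after $O(\log T)$ requests (Theorem 1). It improves the rate in (1) to $M\sqrt{\log T/T}$. It also replaces $MF_{\min}$ by a term that is never larger and that vanishes for a well-specified predictor (Theorem 2). We prove matching lower bounds (Theorem 3), and show that the degree of SLED's polynomial running time is optimal up to a constant factor for black-box predictors (Theorem 4).

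**Table 1.** Guarantees under the smoothness and PL assumptions, with other constants suppressed and $V=\sqrt T$. The terms $\Gamma(\varepsilon_0)\le\Gamma(\varepsilon)\le MF_{\min}$ are defined in Section 3.2.

| Approach | Rate | Persistent term | Violation |
|---|---|---|---|
| MESS+ [1] | $M/T^{1/4}$ | $MF_{\min}$ | $T^{-1/2}$ |
| SLARouter [2], all calls rated | $M/T^{1/4}$ | $MF_{\min}$ | $T^{-1/2}$ |
| **SLED, ensemble** | $M\sqrt{\log T/T}$ (tight) | $\Gamma(\varepsilon)$ (tight) | none |
| **SLED, one predictor** | $(M^2/T)^{1/3}$ (tight) | $\Gamma(\varepsilon_0)$ (tight) | none |

**Related Work.** The closest successor of MESS+ is SLARouter [2]. It handles sparse feedback and keeps the form of (1), with a factor that its proof takes to be $M$. Anjarlekar et al. [3] study personalized routing under a chance constraint. Contextual bandits with general constraints admit $\tilde O(\sqrt T)$ regret through regression oracles [4–6], zero violation under a Slater margin [4], and logarithmic regret on nondegenerate instances [7]. These bounds depend on the oracle's error, typically through the size of a realizable class. Ours involve no such quantity. Deb et al. [8] construct an oracle for wide networks from growth conditions on the individual losses, whereas we assume a condition on the population loss only.

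Our controller combines known tools: drift-plus-penalty with a place-holder backlog [9], a fallback rule as in conservative bandits [10], and Exp4-IX [11, 12]. The one-predictor variant makes the usual trade-off of forced exploration [13], and uses log loss in a way similar to [14]. The main new step is the ensemble. Running a learner on invented labels to obtain experts is an idea from agnostic classification [15, 16]. Sampling labels from the learner's own predictions is known as predictive resampling [17]. Our analysis of it uses the link between cumulative log loss and covering [18], and between divergence and sampling effort [19]. The lower bounds build on the change-of-measure arguments of [11, 20]. See [21] for an oracle lower bound in a different online model.

## 2 SLED: Self-Labeled Ensemble Dispatch

### 2.1 Problem Formulation

There are $M\ge2$ models. Request $t$ is $x_t=(a_t,E_{1,t},\dots,E_{M,t})$, where $a_t$ is its content and $E_{m,t}\in[0,1]$ is the normalized cost of model $m$. The hidden labels $\mathbf s_t\in\{0,1\}^M$ record which models would satisfy it. We write $\bar s_m(x)=\Pr\{s_m=1\mid x\}$.

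A *router* sees $x_t$, calls a nonempty set $S_t$ of models, and observes their labels. It pays $E_t^*=\sum_{m\in S_t}E_{m,t}$ and obtains satisfaction $s_t^*=\max_{m\in S_t}s_{m,t}$. This is the accounting of Algorithm 1 in [1]. Like MESS+, SLED calls either one model or all of them. Our lower bounds allow every set.

**Inference Cost** (Objective). Let $\alpha\in(0,1)$ be the promised satisfaction rate. Let $E^{\rm OPT}$ be the infimum of the expected cost over randomized maps from a request to one model whose satisfaction rate is at least $\alpha$. We want to minimize

$$\mathrm{Gap}=\frac1T\sum_{t=1}^T\mathbb E[E_t^*]-E^{\rm OPT}.$$

**Service-Level Agreement** (Constraint). The deficit after $t$ requests is $D_t=\sum_{\tau\le t}(\alpha-s^*_\tau)$. The SLA requires $\mathrm{Viol}:=\mathbb E[D_T]/T\le0$.

**Predictor.** A predictor with parameter $z$ outputs $\hat s(z,a)\in[0,1]^M$. Let $P_z(\cdot\mid a)$ be the product of Bernoulli laws with these means. The loss is the regularized cross entropy

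$$f(z;a,\mathbf s)=-\frac1M\log P_z(\mathbf s\mid a)+\frac\rho2\|z\|^2,\qquad F(z)=\mathbb E f(z;a,\mathbf s),\qquad F_{\min}=\min_zF(z),$$

where $\rho\ge0$ and $f$ is differentiable in $z$ wherever it is finite. In [1], one symbol denotes both $\rho$ and the PL constant $\mu$. We allow them to differ. SGD starts from a given, possibly random, point $z_1$ and takes the steps

$$z_{k+1}=z_k-\eta_k\nabla f(z_k;a,\mathbf s),\qquad \eta_k=\min\Big\{\frac{2}{\mu(k+1)},\frac1L\Big\},\tag{2}$$

with a new sample at each step. The constants $L$ and $\mu$ are those of Assumption 3 below. The *greedy rule* of $z$ selects $\arg\max_m\hat s_m(z,a)$.

### 2.2 Online Decision Making

The controller uses $N$ predictors. The parameter $z_t^e$ of predictor $e$ is fixed before request $t$ arrives.

**Fallback Rule.** The first $n\ge\sqrt T$ requests form a warm-up in which all models are called. Put $b=\lfloor\sqrt{n/2}\rfloor$ and run (2) independently on $b$ disjoint groups of $b$ warm-up samples. The candidate rules are the $M$ constant rules and the greedy rules of the first $b$ iterates of each run. The fallback rule is the candidate with the highest empirical satisfaction rate $\hat q$ on the remaining warm-up samples. Set $\Lambda=2/\max\{\hat q-\alpha,1/T\}$.

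**Virtual Queue.** The queue starts at $Q_1=2\sqrt T$ and sets the price of satisfaction to $\lambda_t=\Lambda Q_t/\sqrt T$. The initial backlog makes the router build a reserve before it tries to save money.

> **Algorithm 1 (SLED).** Give every predictor weight $1$ and set $\gamma=\sqrt{\log N/(2MT)}$. For $t=1,\dots,T$, perform the applicable one of steps 1–3, and then step 4.
>
> 1. *Warm-up round* ($t\le n$). Call all models.
> 2. *Fallback round* ($t>n$ and $Q_t\ge\sqrt T$). Call the model chosen by the fallback rule.
> 3. *Ordinary round* ($t>n$ and $Q_t<\sqrt T$).
>    - Predictor $e$ proposes $m_t^e\in\arg\min_m\{E_{m,t}-\lambda_t\hat s_m(z_t^e,a_t)\}$.
>    - Let $p_t(m)$ be the fraction of the total weight that proposes $m$. Call $m_t\sim p_t$.
>    - Put $\ell_t(m)=(E_{m,t}+\lambda_t(1-s_{m,t}))/(1+\Lambda)$. Multiply the weight of each predictor that proposed $m_t$ by $\exp\big(-2\gamma\ell_t(m_t)/(p_t(m_t)+\gamma)\big)$.
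> 4. Set $Q_{t+1}=\max\{0,Q_t+\alpha-s_t^*\}$.

Each proposal is the MESS+ decision with $V=\sqrt T/\Lambda$. The weight update is Exp4-IX [12].

### 2.3 Request Satisfaction Prediction

Let $C\ge1$ be the SGD constant in (3) below. We consider two ways of supplying predictors.

**Self-Labeled Ensemble.** Take $n=\lceil\sqrt T\rceil$. Divide the requests into $J=\lceil T/B\rceil$ consecutive blocks of length $B=\lceil\log_2T\rceil$, the last possibly shorter. For each position $r\in[B]$ and stopping index $k\in[J]$, create $\lceil T^{25MC}\rceil$ predictors with independent randomness.

At the end of each block $j<k$, such a predictor takes the content $a$ of the $r$-th request in the block. It draws labels $\tilde{\mathbf s}\sim P_{z_j}(\cdot\mid a)$ from its own current iterate $z_j$, and applies (2) to $(a,\tilde{\mathbf s})$. During block $j$ it therefore uses $z_{\min\{j,k\}}$. It never sees a true label.

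**One Predictor.** Take $n=\lceil(CT^2/M)^{1/3}\rceil$ and $N=1$. Run (2) on all warm-up samples and use $z_{n+1}$ from then on.

**Key Insight.** Compare a self-labeled SGD trajectory with one trained on true labels. By the chain rule, the divergence between their laws is at most the cumulative excess log loss of SGD. For a well-specified predictor this is $O(MC\log T)$, regardless of the number of parameters. Among $T^{O(MC)}$ self-labeled trajectories, one is therefore about as accurate as if it had seen the truth. Exp4-IX competes with that one at a price proportional to $\sqrt{\log N}$.

## 3 Performance Analysis

From here on, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants, and $c,c_1,c_2,\dots$ are positive absolute constants. All proofs are in the appendix.

### 3.1 Constraint Satisfaction

**Assumption 1.** There are $q>\alpha$ and an integer $\psi\ge1$ such that the greedy rule of the SGD iterate $z_\psi$, or some fixed model, satisfies a fresh request with probability at least $q$. This probability includes the randomness of training. We write $\zeta=q-\alpha$.

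Assumption 1 of [1] implies this, because the predictor of MESS+ at a given time is an iterate of (2) whose index is independent of the data. The fixed-model case is assumed in [2]. SLED knows neither $q$ nor $\psi$.

**Assumption 2.** The pairs $(x_t,\mathbf s_t)$ are i.i.d.

This is the stationarity used in Theorem 2 of [1]. Let $T_0=\max\{M^2C,\,c_1\psi^4,\,c_1\zeta^{-5}\}$, with $c_1$ sufficiently large.

**Theorem 1.** *Under Assumptions 1 and 2, for $T\ge T_0$, both versions of SLED have $\mathrm{Viol}\le0$. Moreover, with probability at least $1-2/T$,*

$$D_t\le\frac{2\log T}{\zeta}\ \text{ for all }t\le T,\qquad\text{and}\qquad D_t\le0\ \text{ for all }\ \frac{32\log T}{\zeta^2}\le t\le T.$$

The fallback rule stops the queue from rising far above $\sqrt T$ once it has dropped below that level. The initial reserve is therefore never used up.

### 3.2 Cost Optimality

**Assumption 3.** $F$ is $L$-smooth and satisfies $\frac12\|\nabla F(z)\|^2\ge\mu(F(z)-F_{\min})$ for all $z$, where $0<\mu\le L$. At every $z$, the sample gradient $\nabla f$ is unbiased and has variance at most $\sigma^2$.

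This is Assumption 3 of [1]. SLED is given a number

$$C\ \ge\ \max\Big\{1,\ \frac{2L}{\mu}\Big(\mathbb EF(z_1)-F_{\min}+\frac{\sigma^2}{\mu}\Big)\Big\}.\tag{3}$$

With $H$ denoting conditional entropy in nats, define

$$\varepsilon=F_{\min}-\frac1MH(\mathbf s\mid x),\qquad \varepsilon_0=F_{\min}-\frac1M\sum_{m}H(s_m\mid x),\qquad \Gamma(u)=\min\big\{M\sqrt{F_{\min}\,u},\ \sqrt{Mu}\big\}.$$

We always have $0\le\varepsilon_0\le\varepsilon\le F_{\min}$, so $\Gamma(\varepsilon_0)\le\Gamma(\varepsilon)\le MF_{\min}$. If $\rho=0$ and some parameter predicts the probabilities $\bar s_m$ exactly, then $\varepsilon_0=0$. If the labels are independent given the request, then $\varepsilon=\varepsilon_0$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $T\ge T_0$.*

*(a) With the self-labeled ensemble,*

$$\mathrm{Gap}\le\frac1\zeta\cdot O\Big(M\sqrt{\frac{C\log T}{T}}+\Gamma(\varepsilon)\Big).$$

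*(b) With one predictor,*

$$\mathrm{Gap}\le\frac1\zeta\cdot O\Big(\Big(\frac{M^2C}{T}\Big)^{1/3}+\Gamma(\varepsilon_0)\Big).$$

Neither part assumes realizability or independent labels, and each improves on (1). Assumption 3 is used only through the bound $\mathbb EF(z_k)-F_{\min}\le C/k$, so any sequential supervised learner with this guarantee can replace SGD. In part (a), the warm-up serves only to find the fallback rule. If a rule with known margin $\zeta$ is available, we can take $n=0$ and $\Lambda=1/\zeta$, and SLED calls exactly one model per request.

### 3.3 Lower Bounds

Each lower bound uses one predictor and a finite family of distributions, both known to the router. Every member satisfies Assumptions 1–3 and (3), with $\alpha=3/4$, $\zeta=1/4$ and $\psi=1$. Every member also satisfies the stronger Assumption 1 of [1]. We say that a family *forces* $g$ if every router has $\mathrm{Gap}+\frac14\mathrm{Viol}\ge g$ on some member. In particular, a router that meets the SLA has worst-case gap at least $g$.

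**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $M\ge6$, $C\ge C_0$ and all $T\ge T_1(M,C)$.*

*(a) A family with $\varepsilon=0$ forces $c\,M\sqrt{C\log T/T}$.*

*(b) A family with $\varepsilon_0=0$ forces $c\,(M^2C/T)^{1/3}$.*

*(c) For any $0<\bar\varepsilon\le\bar F$, a family with $F_{\min}\le\bar F$ and $\varepsilon=\varepsilon_0\le\bar\varepsilon$ forces $c\min\{1,\,M\sqrt{\bar F\bar\varepsilon},\,\sqrt{M\bar\varepsilon}\}$.*

Combining Theorems 1–3, with $\bar F=1$, gives the minimax gap.

**Corollary 1.** *For these parameters, large $T$ and $0\le\bar\varepsilon\le1/M$, the smallest worst-case gap of a router that meets the SLA is*

$$\Theta\Big(M\sqrt{\frac{C\log T}{T}}+\sqrt{M\bar\varepsilon}\Big)\quad\text{over instances with }\varepsilon\le\bar\varepsilon,$$

$$\Theta\Big(\Big(\frac{M^2C}{T}\Big)^{1/3}+\sqrt{M\bar\varepsilon}\Big)\quad\text{over instances with }\varepsilon_0\le\bar\varepsilon.$$

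The second rate is slower because dependent labels can cancel each other's gradient noise. SGD then learns much faster than a router that sees one label at a time.

We finally turn to computation. A router has *evaluation budget* $I$ if it accesses request contents only through at most $I$ queries. Each query names a parameter $z$ and a request received so far, and returns $\hat s(z,a)$ and its Jacobian in $z$. MESS+ and one-predictor SLED have budgets $O(T)$ and $O(T^2)$, respectively. The ensemble has budget $T^{O(MC)}$.

**Theorem 4.** *For $M,C,T$ as in Theorem 3, there is $d=\Theta(MC)$ with the following property. For every $1\le I\le T^{d/2}$, a family with $\varepsilon=0$ forces*

$$c\,(dT)^{-1/3}\,I^{-2/(3d)}$$

*on routers with evaluation budget $I$.*

An SLA-compliant router with gap $T^{-1/2+o(1)}$ thus needs $T^{d/4-o(1)}$ evaluations. If its budget is a polynomial of fixed degree, it cannot guarantee an exponent better than $1/3$ for all $M$ and $C$.

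## 4 Conclusion

Under the assumptions of MESS+, the SLA can be met exactly, and the optimal cost gap is given by Corollary 1. Label entropy alone causes no persistent gap. The optimal exponent is $1/2$ or $1/3$, depending on the dependence between labels and on the available computation.

This work is theoretical, and we report no experiments. The ensemble is far too large to deploy, so the one-predictor version is the practical option. Theorem 4 concerns black-box predictors and leaves room for faster methods on particular architectures. SLED needs $T$ and a bound $C$, and its SLA guarantee uses stationarity. The lower bounds on the rate use $\rho=0$; a positive $\rho$ contributes to $\varepsilon$ and $\varepsilon_0$. Finally, we assume that every call is rated, and do not treat the sparse feedback of [2].

## Appendix A: Proofs

We write $\mathrm{kl}$ for the divergence between Bernoulli laws, and recall that $\mathrm{kl}(\frac12+u,\frac12)\le4u^2$. For laws $R,P$ and an event $A$, data processing gives

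$$R(A)\log\frac1{P(A)}\le\mathrm{KL}(R\|P)+\log2.\tag{A.1}$$

### A.1 Proof of Theorem 1

Let $\alpha+\zeta_0$ be the true satisfaction rate of the fallback rule, given the warm-up.

**Lemma A.1.** *For $T\ge T_0$, the event $\mathcal G=\{\zeta_0\ge\zeta/4,\ \Lambda\zeta_0\ge1,\ \Lambda\le6/\zeta\}$ has probability at least $1-1/T$.*

*Proof.* We first find a candidate with rate at least $\alpha+\zeta/2$. In the fixed-model case of Assumption 1, one always exists. Otherwise, note that $b\ge\psi$. In each run, the rate of the greedy rule of $z_\psi$ lies in $[0,1]$ and has mean at least $\alpha+\zeta$. It therefore exceeds $\alpha+\zeta/2$ with probability at least $\zeta/2$. All $b$ runs fail with probability at most $e^{-b\zeta/2}$.

There are at most $2T$ candidates and at least $n/2$ independent validation samples. By Hoeffding's inequality, all empirical rates are within $\zeta/8$ of the truth, except with probability $4Te^{-n\zeta^2/64}$. Both failure probabilities are at most $1/(2T)$, since $n\ge\sqrt T$ and $T\ge c_1\zeta^{-5}$.

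Outside these failures, $\hat q-\alpha\ge3\zeta/8\ge1/T$ and

$$\zeta_0\ge\hat q-\alpha-\zeta/8\ge\tfrac23(\hat q-\alpha).$$

The three inequalities follow. ∎

*Proof of Theorem 1.* For $t\le n$, let $u_t=\max_ms_{m,t}$. For $t>n$, let $u_t$ be the label of the fallback rule's choice if $\mathcal G$ holds, and $1$ otherwise. Given the past, $u_t$ has mean at least $\alpha+\zeta/4$. Apply the Azuma–Hoeffding inequality to each of the at most $T^2$ intervals of rounds. With probability at least $1-2/T$, the event $\mathcal G$ holds and every interval $\mathcal I$ satisfies

$$\sum_{t\in\mathcal I}(\alpha-u_t)\le-\frac{\zeta|\mathcal I|}4+\sqrt{2|\mathcal I|\log T}\le\frac{2\log T}\zeta.\tag{A.2}$$

We work on this event. Then $s_t^*=u_t$ in every round that is not ordinary.

Fix $t$, and let $\tau$ be the last ordinary round up to $t$, with $\tau=0$ if there is none. Unrolling the queue recursion shows that $Q_{t+1}$ is at most $Q_{\tau+1}$ plus the largest sum of $\alpha-u_j$ over a possibly empty suffix of $(\tau,t]$. Hence

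$$Q_{t+1}\le Q_{\tau+1}+\frac{2\log T}{\zeta}\le3\sqrt T.\tag{A.3}$$

If $\tau\ge1$, then $Q_{\tau+1}\le\sqrt T+1$, so $D_t\le Q_{t+1}-Q_1\le-\sqrt T/2$. If $\tau=0$, then (A.2) with $\mathcal I=[1,t]$ bounds $D_t$. This proves both high-probability claims.

In either case $D_T\le-\sqrt T/2$. Since $D_T\le T$ always, $\mathbb ED_T\le-(1-2/T)\sqrt T/2+2\le0$. ∎

### A.2 Proof of Theorem 2

The first three lemmas control the prediction error

$$\mathrm{err}(z)=\mathbb E_x\max_m|\hat s_m(z,a)-\bar s_m(x)|.$$

The fourth converts it into cost. Lemma A.2 is the standard SGD bound, also used in [1], with an explicit constant.

**Lemma A.2.** *SGD on true labels satisfies $\delta_k:=\mathbb EF(z_k)-F_{\min}\le C/k$ for all $k\ge1$.*

*Proof.* Since $\eta_k\le1/L$, smoothness and the PL condition give

$$\delta_{k+1}\le\delta_k-\frac{\eta_k}2\mathbb E\|\nabla F(z_k)\|^2+\frac{L\sigma^2\eta_k^2}2\le(1-\mu\eta_k)\delta_k+\frac{L\sigma^2\eta_k^2}2.$$

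By induction, $\delta_k\le\max\{\delta_1,\sigma^2/(2\mu)\}\le C\mu/(2L)$. This proves the claim for $k\le2L/\mu$. If $k+1>2L/\mu$, then $\eta_k=2/(\mu(k+1))$, and the claim for $k$ gives

$$\delta_{k+1}\le\frac{k-1}{k+1}\cdot\frac Ck+\frac C{(k+1)^2}\le\frac C{k+1}.\qquad∎$$

Cross entropy equals entropy plus divergence, and the regularizer is nonnegative. Writing $P(\cdot\mid x)$ for the true law of the labels, we obtain

$$\mathbb E_x\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,P_z(\cdot\mid a)\big)\le M(F(z)-F_{\min}+\varepsilon),\tag{A.4}$$

$$\mathcal K(z):=\mathbb E_x\sum_m\mathrm{kl}\big(\bar s_m(x),\hat s_m(z,a)\big)\le M(F(z)-F_{\min}+\varepsilon_0).\tag{A.5}$$

Put $v=\min\{1,MF_{\min}\}$, so that $\Gamma(u)=\sqrt{vMu}$. Let $\phi(u)=\min\{1,2\sqrt{vu}+u\}$. This function is nondecreasing, concave and subadditive. It satisfies

$$\phi(u)\le3\sqrt u\quad\text{for }u\ge0,\qquad \phi(Mu)\le3\Gamma(u)\quad\text{for }0\le u\le F_{\min}.\tag{A.6}$$

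For the second inequality, note that either $Mu\le v$, or else $v=1$ and $\Gamma(u)\ge1$.

**Lemma A.3.** *SGD on true labels satisfies $\mathbb E\,\mathrm{err}(z_k)\le3\Gamma(\varepsilon_0)+\phi(MC/k)$.*

*Proof.* For $p,p'\in[0,1]$, the Hellinger bound gives $(\sqrt p-\sqrt{p'})^2\le\mathrm{kl}(p,p')$. Thus $|p-p'|\le2\sqrt{p\,\mathrm{kl}(p,p')}+\mathrm{kl}(p,p')$. By symmetry, the factor $p$ under the root can be replaced by $\min\{p,1-p\}$.

This minimum is at most the binary entropy of $p$. Since $\sum_mH(s_m\mid x)\le MF_{\min}$, it follows that $\mathbb E\max_m\min\{\bar s_m,1-\bar s_m\}\le v$. Cauchy–Schwarz now gives $\mathrm{err}(z)\le\phi(\mathcal K(z))$.

By Jensen's inequality, (A.5) and Lemma A.2, we have $\mathbb E\,\mathrm{err}(z_k)\le\phi(M\varepsilon_0+MC/k)$. Subadditivity and (A.6) finish the proof. ∎

**Lemma A.4 (Self-labeling).** *Let $y=6\Gamma(\varepsilon)+6\sqrt{MC/J}$. With probability at least $1-2/T$, some member $e$ of the ensemble satisfies*

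$$\frac1T\sum_{t=1}^T\mathrm{err}(z_t^e)\le16y.$$

*Proof.* Consider the stopping index $k=\min\{J,\lceil C/\varepsilon\rceil\}$, with $k=J$ if $\varepsilon=0$. It satisfies

$$(k-1)\varepsilon\le C,\qquad \frac{C}{\min\{j,k\}}\le\frac Cj+\varepsilon\quad\text{for }j\le J.$$

Fix a position $r$, and let $X$ be the requests in that position in the first $k-1$ blocks. A *trajectory* consists of an initial point and $k-1$ label vectors. Together with $X$, it determines $z_1,\dots,z_k$ and the score

$$Y=\frac1J\sum_{j=1}^J\mathrm{err}(z_{\min\{j,k\}}).$$

Given $X$, let $P_X$ be the law of a self-labeled trajectory. Let $R_X$ be its law when the labels are drawn from their true conditional distribution instead.

*Averages under true labels.* Drawing $X$ and then a trajectory from $R_X$ is ordinary SGD. Lemma A.3 and (A.6) give

$$\mathbb E_X\mathbb E_{R_X}Y\le3\Gamma(\varepsilon_0)+\phi(M\varepsilon)+\frac1J\sum_{j=1}^J3\sqrt{MC/j}\le y.$$

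The iterate $z_j$ is independent of the $j$-th request of $X$. The chain rule, (A.4) and Lemma A.2 therefore give

$$\mathbb E_X\,\mathrm{KL}(R_X\|P_X)\le\sum_{j<k}M\Big(\frac Cj+\varepsilon\Big)\le3MC\log T.$$

*A good position exists.* Call $r$ good if $\mathbb E_{R_X}Y\le4y$ and $\mathrm{KL}(R_X\|P_X)\le12MC\log T$. By Markov's inequality, this has probability at least $1/2$. Different positions use disjoint requests. Hence some position is good with probability at least $1-2^{-B}\ge1-1/T$.

*A good position has an accurate predictor.* Condition on all requests and take the first good position. Markov's inequality gives $R_X\{Y\le8y\}\ge1/2$. By (A.1),

$$P_X\{Y\le8y\}\ge\tfrac14T^{-24MC}.$$

The ensemble contains at least $T^{25MC}$ independent draws from $P_X$. They all miss this event with probability at most $\exp(-T^{MC}/4)\le1/T$. A predictor with $Y\le8y$ has total error at most $BJY\le16Ty$. ∎

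We use the following result of Neu [12, Theorem 2]. Suppose there are $N\ge2$ experts and $M$ actions. In each round, the advice and the losses in $[0,1]$ may depend on the past, but are fixed before the learner's draw. For every $\delta>0$, with probability at least $1-\delta$, Exp4-IX with the parameters of Algorithm 1 has regret against the best expert at most

$$2\sqrt{2MT\log N}+\Big(\sqrt{2MT/\log N}+1\Big)\log(2/\delta).$$

Integrating the tail bounds the expected regret by $O(\sqrt{MT\log N})$. For $N=1$, the regret is zero.

**Lemma A.5.** *For $T\ge T_0$ and any $N$ predictors, Algorithm 1 satisfies*

$$\mathrm{Gap}\le\frac{Mn}T+\frac1\zeta\cdot O\Big(\sqrt{\frac{1+M\log N}{T}}+\mathbb E\min_e\frac1T\sum_{t>n}\mathrm{err}(z_t^e)\Big).$$

*Proof.* The warm-up costs at most $Mn$. Outside $\mathcal G$, the later rounds contribute at most $T\Pr(\mathcal G^c)\le1$ to the expected total cost. Now condition on a warm-up for which $\mathcal G$ holds.

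For $t>n$, let $m_t$ be the called model and put $\mathcal L_t(m)=E_{m,t}+\lambda_t(\alpha-s_{m,t})$. Summing the inequality $Q_{t+1}^2\le Q_t^2+2Q_t(\alpha-s_t^*)+1$ gives

$$\sum_{t>n}E_t^*\le\sum_{t>n}\mathcal L_t(m_t)+\frac{\Lambda(Q_{n+1}^2+T)}{2\sqrt T}.\tag{A.7}$$

The past determines $\lambda_t$ and the type of round $t$. In a fallback round, $\lambda_t\ge\Lambda$, so

$$\mathbb E[\mathcal L_t(m_t)\mid\text{past}]\le1-\Lambda\zeta_0\le0\le E^{\rm OPT}.$$

In an ordinary round, $\lambda_t\le\Lambda$. For every model $m$, the choice of $m_t^e$ implies

$$E_{m_t^e,t}+\lambda_t(\alpha-\bar s_{m_t^e}(x_t))\le E_{m,t}+\lambda_t(\alpha-\bar s_m(x_t))+2\Lambda\max_{m'}|\hat s_{m'}(z_t^e,a_t)-\bar s_{m'}(x_t)|.$$

Average over $x_t$, with $m$ drawn from a feasible stationary policy, and take the infimum over such policies. This gives

$$\mathbb E[\mathcal L_t(m_t^e)\mid\text{past}]\le E^{\rm OPT}+2\Lambda\,\mathrm{err}(z_t^e).$$

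Let $Z_e$ be the sum of $\mathcal L_t(m_t^e)-\mathbb E[\mathcal L_t(m_t^e)\mid\text{past}]$ over ordinary rounds. Its terms are martingale differences bounded by $2(1+\Lambda)$. Hence $\mathbb E\max_eZ_e\le2(1+\Lambda)\sqrt{2T\log N}$.

In ordinary rounds, $\ell_t(m)\in[0,1]$ and $\mathcal L_t(m)=(1+\Lambda)\ell_t(m)-\lambda_t(1-\alpha)$. Apply Neu's bound, assigning zero losses to all other rounds. Together with the preceding estimates, it yields

$$\mathbb E\sum_{t>n}\mathcal L_t(m_t)\le TE^{\rm OPT}+2\Lambda\,\mathbb E\min_e\sum_{t>n}\mathrm{err}(z_t^e)+(1+\Lambda)\,O\big(\sqrt{MT\log N}\big).$$

Insert this in (A.7), use $\Lambda\le6/\zeta$, and remove the conditioning. We always have $Q_{n+1}\le3T$, and (A.3) holds with probability at least $1-2/T$. Thus $\mathbb EQ_{n+1}^2\le27T$, and the last term of (A.7) contributes $O(\sqrt T/\zeta)$. ∎

*Proof of Theorem 2.* For (a), we have $n=\lceil\sqrt T\rceil$ and $\log N=O(MC\log T)$. By Lemma A.4, the expected error in Lemma A.5 is at most

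$$16y+\frac2T=O\Big(\Gamma(\varepsilon)+\sqrt{MC\log T/T}\Big).$$

For (b), the condition $T\ge M^2C$ ensures $\sqrt T\le n\le T$. Lemma A.3 and (A.6) bound the expected error by $3\Gamma(\varepsilon_0)+3\sqrt{MC/n}$. Both $Mn/T$ and $\sqrt{MC/n}$ are $O((M^2C/T)^{1/3})$. In each case, Lemma A.5 gives the claim. ∎

### A.3 Proof of Theorem 3

**A common model zoo.** In all constructions, $\alpha=3/4$, $\rho=0$ and $z_1=0$. Some models are *cheap* and cost $3/4$. All others cost $1$.

Two of the models of cost $1$ are *perfect*: their label is always $1$. Their predictions are $1$ and $e^{-\omega(z)}$, for a function $\omega\ge0$ chosen below. This adds $\omega(z)$ to $MF(z)$ and adds no gradient noise.

A request is *hard* with probability $p\le1/4$, and *plain* otherwise. On a plain request, every model that is not perfect has label and prediction $0$. Models with no assigned role always have label and prediction $0$. On every hard request, the best cheap model succeeds with the same probability $s_{\rm best}\ge1/2$.

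Only perfect models will have predictions above $3/4$. Every model predicted within $1/8$ of the maximum therefore succeeds surely. This verifies Assumption 1, both here and in [1], with $q=1$.

Call a round *costly* if its request is hard and $S_t$ is not a single cheap model. Define

$$r_t=E_t^*+\tfrac14(1-s_t^*)-1+\tfrac14s_{\rm best}\mathbf 1\{x_t\text{ is hard}\},\qquad\mathcal R=\sum_{t=1}^T\mathbb E\,r_t.$$

**Lemma A.6.** *We have $\mathrm{Gap}+\frac14\mathrm{Viol}\ge\mathcal R/T$. Given the past, $x_t$ and $S_t$, the mean of $r_t$ is:*

- *nonnegative on a plain request;*
- *equal to $(s_{\rm best}-\bar s_m(x_t))/4$ when a hard request is sent to a single cheap model $m$;*
- *at least $|S_t|/8$ in a costly round.*

*Proof.* Consider the policy that uses the best cheap model on hard requests. On plain requests, it mixes a perfect and a cheap model so that its overall satisfaction rate is exactly $3/4$. This is possible because $p\le1/4$. It shows that $E^{\rm OPT}+\frac14(1-\alpha)\le1-\frac14ps_{\rm best}$, which is the first claim. The others follow by substitution, using $\frac34|S_t|-1\ge|S_t|/4$ for $|S_t|\ge2$. ∎

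The next lemma will verify Assumption 3. Let $g_\delta(u)=\frac12+\delta\tanh u$.

**Lemma A.7.** *For $0<\delta\le1/4$ and $|\theta|\le1$, let*

$$\chi_{\delta,\theta}(u)=\tfrac14\mathrm{kl}\big(g_\delta(\theta),g_\delta(u)\big)+\delta^2(|u|-1)_+^2.$$

*Then $\chi'_{\delta,\theta}$ is $O(\delta^2)$-Lipschitz, and $\chi'_{\delta,\theta}(u)(u-\theta)\ge c\,\delta^2(u-\theta)^2$ for all $u$.*

*Proof.* We have

$$\frac{\chi'_{\delta,\theta}(u)}{\delta^2}=\frac{(\tanh u-\tanh\theta)\operatorname{sech}^2u}{1-4\delta^2\tanh^2u}+2\operatorname{sgn}(u)(|u|-1)_+ .$$

The denominator lies in $[3/4,1]$, so both terms are $O(1)$-Lipschitz. Each term is zero or has the sign of $u-\theta$. For $|u|\le2$, the first has magnitude at least $\operatorname{sech}^4(2)|u-\theta|$. For $|u|>2$, the second has magnitude at least $\frac23|u-\theta|$. ∎

We apply this to $G=MF$. Suppose that $G$ is $L'$-smooth, is minimized at $\theta$, and satisfies $\langle\nabla G(z),z-\theta\rangle\ge\kappa\|z-\theta\|^2$. Then

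$$\tfrac12\|\nabla G(z)\|^2\ge\tfrac12\kappa^2\|z-\theta\|^2\ge\frac{\kappa^2}{L'}\big(G(z)-G(\theta)\big),\tag{A.8}$$

which is the PL condition. The second entry of the maximum in (3) is $M$ times larger for $G$ than for $F$. We call its value for $G$ the *training constant*. It must be at most $MC$.

**The grid family.** Take $p=1/4$, with $K=M-3\ge3$ cheap models and one *probe* model of cost $1$. Given integers $d\ge30$ and $\nu\ge1$, and $0<\Delta\le1/4$, put

$$w=c_2\sqrt d\,\Delta,\qquad W=\nu w,\qquad\mathcal Z=\{w,2w,\dots,\nu w\}^d.$$

We require $W\le1$. A hard request is a pair $(i,h)$, where $i\in[d]$ and the table $h:\mathcal Z\to[K]$ are independent and uniform.

For $z\in\mathbb R^d$, the probe has prediction $g_{1/4}(z_i)$. Cheap model $m$ has prediction

$$\frac12+\Delta\sum_{\theta'\in\mathcal Z}\mathbf 1\{h(\theta')=m\}\Big(1-\frac{4\|z-\theta'\|^2}{w^2}\Big)_+^3 .$$

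Take $\omega(z)=\frac1{16d}\sum_i(|z_i|-1)_+^2$.

The family has one member for each $\theta\in\mathcal Z$. Its labels are independent given the request, with means $\hat s(\theta,a)$. Thus $\varepsilon=0$. On a hard request, cheap model $h(\theta)$ succeeds with probability $\frac12+\Delta$, and the other cheap models with probability $\frac12$.

**Lemma A.8.** *For sufficiently large absolute constants $c_2,c_3\ge1$ and $d=\lfloor MC/c_3\rfloor$, every member of the grid family satisfies Assumption 3 and (3).*

*Proof.* We have

$$G(z)-G(\theta)=\frac1d\sum_i\chi_{1/4,\theta_i}(z_i)+U(z),$$

where $U\ge0$ is the expected sum of the divergences of the cheap models, and $U(\theta)=0$.

The bumps are twice continuously differentiable, and their supports have disjoint interiors. For given $z$ and $h$, at most one cheap prediction therefore has nonzero derivatives. Its gradient has norm $O(\Delta/w)$ and its Hessian has operator norm $O(\Delta/w^2)$. It lies in $[1/2,3/4]$ and is within $\Delta$ of the truth. Hence the first two derivatives of $\mathrm{kl}$ in its second argument are $O(\Delta)$ and $O(1)$. It follows that

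$$\|\nabla^2U\|=O(\Delta^2/w^2)=O\big(1/(c_2^2d)\big).$$

Also $\nabla U(\theta)=0$. For large $c_2$, Lemma A.7 and (A.8) show that $G$ has smoothness and PL constants $\Theta(1/d)$.

Apart from the deterministic term $\nabla\omega$, the sample gradient of $G$ has norm $O(1)$. Finally, $G(0)-G(\theta)=O(\|\theta\|^2/d)=O(1)$. The training constant is thus $O(d)$, which is at most $MC$ for large $c_3$. ∎

We fix this $d$ and choose $C_0$ so that $d\ge30$. In each proof below, we average over a uniformly random member of the family, and may therefore take the router to be deterministic.

In the grid family, a *hit* is a round in which a hard request $(i_t,h_t)$ is sent only to model $h_t(\theta)$. By Lemma A.6, every other hard round contributes at least $\Delta/4$ to $\mathcal R$. Hence

$$\mathbb E[\text{number of hits}]\le\tfrac23pT\quad\Longrightarrow\quad\mathcal R\ge\Delta T/48.\tag{A.9}$$

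When proving that $\mathcal R\ge\Delta T/48$, we may assume $\mathcal R\le\Delta T$. The expected number of costly rounds is then at most $8\Delta T$.

*Proof of Theorem 3(a).* Take

$$\nu=\lfloor T^{1/5}\rfloor,\qquad\Delta^2=\frac{K\log|\mathcal Z|}{100T}.$$

For large $T$, we have $\Delta\le1/4$, $W\le1$, $W^2\Delta T\le1$ and $|\mathcal Z|\ge T^5$.

Let $\pi_t$ be the posterior of $\theta$ given the first $t-1$ rounds. Call $\theta'$ *heavy* at time $t$ if $\pi_t(\theta')>(4K)^{-2}$. Let $\tau$ be the first time at which the true $\theta$ is heavy, and let $A=\{\tau\le T\}$.

*Hits before $\tau$.* The law of a request does not depend on $\theta$, so seeing it leaves the posterior unchanged. On a hard request, put

$$X_m=\sum_{\theta'\text{ not heavy}}\pi_t(\theta')\mathbf 1\{h_t(\theta')=m\}.$$

This is the conditional probability that $\theta$ is not heavy and $h_t(\theta)=m$. The entries of $h_t$ are independent and uniform. Given the past, therefore, $\mathbb EX_m\le1/K$ and $\sum_m\operatorname{Var}X_m\le(4K)^{-2}$. It follows that

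$$\mathbb E\max_mX_m\le\frac1K+\Big(\sum_m\operatorname{Var}X_m\Big)^{1/2}\le\frac5{4K}.$$

The expected number of hits before $\tau$ is thus at most $5pT/(4K)$.

*The event $A$ is unlikely.* Let $\mathbb P$ be the joint law of $\theta$ and the transcript. Let $\mathbb P_0$ be the law under which all cheap and probe labels on hard requests are independent fair coins. We keep $\pi_t$ as the same function of the transcript.

Under $\mathbb P_0$, the transcript is independent of $\theta$. At most $16K^2$ points are heavy at any time, so for large $T$,

$$\mathbb P_0(A)\le16K^2T/|\mathcal Z|\le|\mathcal Z|^{-1/2}.$$

The event $A$ is determined by $\theta$ and the rounds before $\tau$. Apply the chain rule to the divergence of $\mathbb P$ from $\mathbb P_0$ on these data. A hit contributes at most $4\Delta^2$. A costly round contributes at most $4\Delta^2+W^2/4\le W^2$. Other rounds contribute nothing. The divergence is therefore at most

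$$4\Delta^2\cdot\frac{5pT}{4K}+8W^2\Delta T\le\frac{\log|\mathcal Z|}{80}+8.$$

By (A.1), $\mathbb P(A)\le1/8$ for large $T$.

The event $\{\tau\le t\}$ is independent of request $t$, so the expected number of hits from $\tau$ onward is at most $pT/8$. Since $\frac5{4K}+\frac18\le\frac23$, (A.9) gives

$$\mathcal R/T\ge\Delta/48\ge cM\sqrt{C\log T/T}.\qquad∎$$

*Proof of Theorem 3(b).* Take $p=1/4$ and $K=\lfloor(M-2)/2\rfloor\ge2$ pairs of cheap models. For a large constant $c_4\ge1$, put

$$\Delta=(M^2C/T)^{1/3},\qquad\nu=\Big\lfloor\frac{MC}{c_4\Delta}\Big\rfloor,\qquad b=\frac{K}{100\Delta}.$$

For large $T$, we have $\Delta\le1/(8K)$, $\nu\ge1$ and $b\ge M$.

A hard request is a uniform $i\in[\nu]$. For $z\in\mathbb R^{\nu\times K}$, the two models of pair $j$ have predictions $g_{2\Delta}(z_{ij})$ and $g_{2\Delta}(-z_{ij})$. Take $\omega(z)=\frac{8\Delta^2}\nu\sum_{i,j}(|z_{ij}|-1)_+^2$.

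A member of the family assigns a secret pair $j_i$ to each $i$. Its parameter $\theta$ has $\tanh\theta_{ij_i}=1/2$ and all other entries zero. On a hard request, draw one uniform $\xi\in[0,1]$ and give every cheap model the label $\mathbf 1\{\xi\le\hat s_m(\theta,a)\}$. Then $\varepsilon_0=0$ and $s_{\rm best}=\frac12+\Delta$.

*Checking Assumption 3.* We have $G(z)-G(\theta)=\frac2\nu\sum_{i,j}\chi_{2\Delta,\theta_{ij}}(z_{ij})$. By Lemma A.7 and (A.8), the smoothness and PL constants are $\Theta(\Delta^2/\nu)$. Also $G(0)-G(\theta)=O(\Delta^2)$.

If the labels of pair $j$ agree, their combined loss is $-\log(\frac14-4\Delta^2\tanh^2z_{ij})$, whose derivative is $O(\Delta^2)$. Only the secret pair can disagree. It does so with probability $2\Delta$, and the derivative is then $O(\Delta)$. The gradient variance is therefore $O(K\Delta^4+\Delta^3)=O(\Delta^3)$. The training constant is $O(\nu\Delta)$, which is at most $MC$ for large $c_4$.

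*The contribution of one request type.* Fix $i$ and the secrets of all other types. In rounds of type $i$, charge $\Delta$ for a single cheap call, and charge $1$ for each call in a costly round. Stop when the total charge reaches $b$, or at time $T$. Let $Y\le2b$ be the total charge, and let $Y_j$ be the part spent on pair $j$.

Let $P_j$ be the law of the stopped transcript when $j_i=j$. By Lemma A.6, type $i$ then contributes at least $\mathbb E_j[Y-Y_j]/8$ to $\mathcal R$.

Let $P_0$ be the law when all cheap labels of type $i$ equal one fair coin. A single call to pair $j$ contributes $\mathrm{kl}(\frac12,\frac12\pm\Delta)\le4\Delta^2$ to $\mathrm{KL}(P_0\|P_j)$. Under $P_j$, the all-zero and all-one patterns of cheap labels each have probability $\frac12-\Delta$. A costly round involving pair $j$ thus contributes at most $-\log(1-2\Delta)\le4\Delta$. Other rounds contribute nothing. Hence

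$$\frac1K\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{4\Delta}K\sum_j\mathbb E_0Y_j\le\frac{8\Delta b}K=0.08.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_j$ is at most $0.2$.

Type $i$ occurs $T/(4\nu)\ge M/(4\Delta^2)\ge2b/\Delta$ times in expectation, and each occurrence is charged at least $\Delta$. For large $T$, Chebyshev's inequality gives $P_0\{Y\ge b\}\ge0.9$.

Let $A_j=\{Y\ge b,\ Y_j\le Y/2\}$. At most one $j$ has $Y_j>Y/2$, so the average of $P_0(A_j)$ is at least $0.45$. The average of $P_j(A_j)$ is therefore at least $1/4$, and type $i$ contributes at least $b/64$ on average. Summing over $i$,

$$\mathcal R\ge\nu b/64\ge cM^2C/\Delta^2=c\,\Delta T.\qquad∎$$

*Proof of Theorem 3(c).* Put

$$\bar v=\min\{1,M\bar F\},\qquad p=\bar v/4,\qquad\Delta=\tfrac12\min\big\{1,\sqrt{M\bar\varepsilon/\bar v}\big\}.$$

There are two cheap models, and a hard request is a uniform $i\in[2T]$. A member of the family assigns a sign $\xi_i$ to each $i$. The two cheap labels are independent, with means $\frac12+\xi_i\Delta$ and $\frac12-\xi_i\Delta$.

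On hard requests, both cheap predictions equal $1/2$ for every $z$. Take $\omega=0$. The sample loss does not depend on $z$, so Assumption 3 and (3) hold. Moreover,

$$MF_{\min}=2p\log2\le M\bar F,\qquad M\varepsilon=M\varepsilon_0\le8p\Delta^2\le M\bar\varepsilon.$$

In each round, with probability at least $p/2$, the request is hard and has not appeared before. Its sign is then independent of the transcript. By Lemma A.6, any choice of models contributes at least $\Delta/4$ on average. Therefore

$$\frac{\mathcal R}T\ge\frac{p\Delta}8=\frac1{64}\min\big\{\bar v,\sqrt{\bar vM\bar\varepsilon}\big\}=\frac1{64}\min\big\{1,\,M\sqrt{\bar F\bar\varepsilon},\,\sqrt{M\bar\varepsilon}\big\},$$

where the last equality uses $\bar\varepsilon\le\bar F$. ∎

### A.4 Proof of Theorem 4

Use the grid family with

$$\nu=\lceil3I^{1/d}\rceil,\qquad\Delta=(c_2^2d\nu^2T)^{-1/3},$$

so that $W^2\Delta T=1$. Since $\nu\le4\sqrt T$, we have $\Delta\le1/4$ and $W\le1$ for large $T$. As explained after (A.9), we may assume that the expected number of costly rounds is at most $8\Delta T$.

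We give the router extra information. It is told whether each request is hard and, if so, its index $i$. A query at $z$ on a hard request is answered with the table entry at a grid point nearest to $z$. These data determine the prediction and its Jacobian.

Let $A$ be the event that the router ever asks for an entry at the true point $\theta$. Stop the transcript when it first does so, before the answer is given. Condition on $\theta$. Until the stop, every revealed entry is independent of the variables $h_t(\theta)$. When the router chooses $S_t$, the favored model $h_t(\theta)$ is therefore still uniform on $[K]$. The expected number of hits before the stop is at most $pT/K$.

Let $\mathbb P_0$ be the law under which the probe is a fair coin on hard requests, and the favored cheap model is drawn uniformly in each round, independently of the table. Under $\mathbb P_0$, the router's queries are independent of $\theta$. Hence

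$$\mathbb P_0(A)\le I/|\mathcal Z|\le3^{-30}.$$

Until the stop, the revealed entries and the cheap labels have the same conditional laws under the true law $\mathbb P$ and under $\mathbb P_0$. Only probe labels contribute to the divergence. Each contributes at most $W^2/4$ and occurs in a costly round. The divergence is thus at most $2W^2\Delta T=2$, and (A.1) gives

$$\mathbb P(A)\le\frac{2+\log2}{30\log3}<\frac18.$$

Counting the round of the stop and all later hard rounds as hits, the expected number of hits is at most $pT/K+(1+pT)/8\le\frac23pT$. By (A.9) and Lemma A.6,

$$\mathrm{Gap}+\tfrac14\mathrm{Viol}\ \ge\ \frac{\Delta}{48}\ \ge\ c\,(dT)^{-1/3}I^{-2/(3d)}$$

on some member of the family. ∎
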